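\documentclass[a4paper,leqno]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Conjugate gradients with unbounded operators]
{An elementary proof of the convergence of conjugate gradients with unbounded operators and analytic data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a solvable inverse problem $Af=g$ on Hilbert space, with $A$ self-adjoint, non-negative, and possibly unbounded. Caruso and Michelangeli proved that if the datum and the initial guess are $A$-analytic, then the conjugate gradient iterates converge in the norm that they minimise, and at each lower level of regularity at which the initial error is finite. We give a short proof of this theorem and of its quasi-analytic variants. Convergence in the minimised norm comes from Taylor's formula for the sine, and a single inequality carries it to the lower levels. Neither the moment problem nor the theory of orthogonal polynomials is needed.
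\end{abstract}


\maketitle

\section{Introduction}\label{sec:intro}

The subject of this note is the convergence of the conjugate gradient method for the \emph{inverse linear problem}
\begin{equation}\label{eq:problem}
 Af\,=\,g\,,\qquad g\in\ran A\,,
\end{equation}
where $A$ is a non-negative self-adjoint operator on a real or complex Hilbert space $\cH$. The operator may be \emph{unbounded}, it may have a kernel, and its range need not be closed.

Starting from a guess $f^{[0]}$, the method of Hestenes and Stiefel \cite{HS} selects at step $N$ the point of an affine Krylov space whose error has the least energy norm $\|A^{1/2}\cdot\|$. Minimising $\|A^{\xi/2}\cdot\|$ instead gives one algorithm for each $\xi\geqslant0$. The question is whether the error vanishes as $N\to\infty$ when it is measured by $\|A^{\sigma/2}\cdot\|$ with $\sigma\leqslant\xi$. The basic instance, $\xi=1$ and $\sigma=0$, is the norm convergence of ordinary conjugate gradients.

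For bounded $A$ the question was settled by Nemirovskiy and Polyak \cite{NP}; see also \cite{Nem,Hanke}. For unbounded $A$ it was answered by Caruso and Michelangeli \cite{CM}, assuming that $g$ and $f^{[0]}$ are analytic vectors for $A$, or that they are smooth and the initial error is quasi-analytic. Their theorem is also presented in \cite[Chapter 3]{CMbook} and is applied to Krylov solvability in \cite{CMKrylov}. The link between Krylov subspaces and the moment problem is developed further in \cite{Caruso}.

The proof in \cite{CM} writes the $N$-th error as $s_N(A)$ applied to the initial one, and regards the $s_N$ as a system of orthogonal polynomials. By interlacing, their smallest zeroes decrease to a limit. The main difficulty is to exclude spectral mass below that limit. To do so, a second measure with the same moments is obtained as a limit of Gauss quadratures, and it is identified with the original one through Carleman's criterion for the Hamburger moment problem.

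Here we prove the same theorem, for all the values of $\xi$ and $\sigma$ that it covers, in two elementary steps. First, we compare the minimiser $s_N$ with the Taylor polynomials of $\sin(\sqrt{t\lambda})/\sqrt{t\lambda}$. This function equals $1$ at $\lambda=0$ and tends to zero for $\lambda>0$ as $t\to\infty$. Its Taylor remainder has the denominator $(2n+1)!$, which is ample for analytic and for quasi-analytic vectors. This gives convergence at level $\xi$. Second, we show that
\begin{equation}\label{eq:intro-key}
 \int|s_N|^2\,\ud\mu_\sigma\;\leqslant\;\int\min\{1,|s_N|\}\,\ud\mu_\sigma\qquad(\sigma\leqslant\xi)\,,
\end{equation}
where $\mu_\sigma$ is the spectral measure of the initial error weighted by $\lambda^\sigma$, assumed finite. The left-hand side is the squared error at level $\sigma$. The integrand on the right is bounded, and tends to zero in measure by the first step.

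Several ingredients are borrowed. The framework and the reduction to polynomials are those of \cite{NP,CM}. The proof of \eqref{eq:intro-key} uses the orthogonality relation attached to the smallest zero of $s_N$, which is central in those works too. For $\sigma=\xi$ the inequality is due to Nemirovskiy \cite[(3.14)]{Nem}; see Hucker and Rei{\ss} \cite[Proposition 4.6]{HR}. Our observation is that it persists unchanged for $\sigma<\xi$. Locating the zeroes of an extremal polynomial by moving them is an old device of Fej\'er \cite{Fejer}. Comparison polynomials that tend to zero point-wise are used for bounded $A$ in \cite{Hanke}. Finally, the gain from $n!$ to $(2n)!$ obtained by passing to $\sqrt A$ is familiar from the theory of semi-analytic and Stieltjes vectors \cite{Simon,MM,Chernoff}.

Section \ref{sec:setup} contains the definitions and the statement. Section \ref{sec:facts} contains the reduction to polynomials and three lemmas, which are combined in Section \ref{sec:proof}. Section \ref{sec:tests} is not needed for the theorem: there we extend the result to semi-analytic initial errors, which covers two test problems that \cite{CM} examined numerically.

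\section{Set-up and main result}\label{sec:setup}

We keep the notation of \cite{CM}. Put $C^\infty(A):=\bigcap_{n\in\N}\mathcal{D}(A^n)$. Throughout,
\begin{equation}\label{eq:smooth}
 g\in\ran A\cap C^\infty(A)\,,\qquad f^{[0]}\in C^\infty(A)\,.
\end{equation}
The set $\cS$ of solutions to \eqref{eq:problem} is a translate of the closed subspace $\ker A$, and lies in $C^\infty(A)$. For $x\in\cH$ let $P_\cS x$ be the point of $\cS$ nearest to $x$, that is, the unique $y\in\cS$ with $x-y\perp\ker A$. The initial error and the initial residual are
\[
 e\;:=\;f^{[0]}-P_\cS f^{[0]}\,,\qquad \mathfrak{R}_0\;:=\;Af^{[0]}-g\;=\;Ae\,.
\]

For $\tau\geqslant0$, let $\mathscr{C}_{A,g}(\tau)$ be the set of $x\in\cH$ with $x-P_\cS x\in\mathcal{D}(A^{\tau/2})$, and for such $x$ put
\[
 \rho_\tau(x)\;:=\;\|A^{\tau/2}(x-P_\cS x)\|^2\,.
\]
For $\tau<0$, let $\mathscr{C}_{A,g}(\tau)$ be the set of $x$ for which $A^{-\tau/2}u=x-P_\cS x$ is solvable, and put $\rho_\tau(x):=\|u\|^2$, where $u$ is the solution of least norm. Given $\xi\geqslant0$, the \emph{$\xi$-iterates} are
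\begin{equation}\label{eq:iterates}
 f^{[N]}\;:=\;\argmin_{h\,\in\,f^{[0]}+\mathcal{K}_N}\rho_\xi(h)\,,\qquad
 \mathcal{K}_N\;:=\;\mathrm{span}\{\mathfrak{R}_0,A\mathfrak{R}_0,\dots,A^{N-1}\mathfrak{R}_0\}\,.
\end{equation}

A vector $v\in C^\infty(A)$ is \emph{analytic} if $\|A^nv\|\leqslant C^nn!$ for some $C$ and all $n\geqslant1$. It is \emph{quasi-analytic} if $\sum_{n\geqslant1}\|A^nv\|^{-1/n}=+\infty$.

\begin{theorem}\label{thm:main}
Let $A$ be self-adjoint and non-negative, let $\xi\geqslant0$, and let $\sigma\leqslant\xi$. Assume \eqref{eq:smooth} and
\begin{equation}\label{eq:source}
 f^{[0]}\in\mathscr{C}_{A,g}(\sigma^*)\,,\qquad\sigma^*:=\min\{\sigma,0\}\,.
\end{equation}
Then the $\xi$-iterates satisfy
\[
 \lim_{N\to\infty}\rho_\sigma(f^{[N]})\;=\;0
\]
in each of the following cases:
\begin{itemize}
 \item[(a)] $g$ and $f^{[0]}$ are analytic;
 \item[(b)] $e$ is quasi-analytic;
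 \item[(c)] $g$ is quasi-analytic and $f^{[0]}=0$.
\end{itemize}
More generally, the conclusion holds whenever
\begin{equation}\label{eq:growth}
 \liminf_{n\to\infty}\,\frac{t^n\|A^ne\|}{(2n)!}\;=\;0\qquad\forall t>0\,.
\end{equation}
\end{theorem}

\begin{remark}
Case (a) is \cite[Theorem 2.4]{CM}, and cases (b) and (c) are \cite[Corollary 2.5]{CM}. Condition \eqref{eq:source} is void for $\sigma\geqslant0$. For $\sigma<0$ it is needed for $\rho_\sigma(f^{[N]})$ to be defined; in case (c) it is left implicit in \cite{CM}, where (c) is treated as an instance of (b).
\end{remark}

\section{Intermediate facts}\label{sec:facts}

In this Section we fix $\xi\geqslant0$ and $\sigma\leqslant\xi$, and we assume \eqref{eq:smooth} and \eqref{eq:source}.

We begin with the standard reduction to polynomials. Let $E^A$ be the spectral measure of $A$. The vector $v=x-P_\cS x$ always lies in $(\ker A)^\perp$, where $A$ is injective, and so does the least-norm solution $u$ in the definition of $\rho_\tau$ for $\tau<0$. Hence, by the spectral theorem, for either sign of $\tau$,
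\[
 \rho_\tau(x)\;=\;\int_{(0,+\infty)}\lambda^\tau\,\ud\langle v,E^A(\lambda)v\rangle\,,
\]
and $x\in\mathscr{C}_{A,g}(\tau)$ exactly when this integral is finite. Define on $(0,+\infty)$ the measures
\[
 \ud\mu_\tau(\lambda)\;:=\;\lambda^\tau\,\ud\langle e,E^A(\lambda)e\rangle\,,
\]
and write $\|\cdot\|_\tau$ for the norm of $L^2(\mu_\tau)$. These measures all have the same null sets. They are finite for $\tau=\sigma^*$ and for $\tau\geqslant0$, hence for every $\tau\geqslant\sigma^*$. In particular, all polynomials belong to $L^2(\mu_\sigma)$ and to $L^2(\mu_\xi)$.

Let $\mathbb{P}_N^{(1)}$ be the set of polynomials $p$ over the scalar field of $\cH$ with $\deg p\leqslant N$ and $p(0)=1$. Since $\mathfrak{R}_0=Ae$, the competitors in \eqref{eq:iterates} are the vectors $h=P_\cS f^{[0]}+p(A)e$ with $p\in\mathbb{P}_N^{(1)}$. As $p(A)e\perp\ker A$, we have $h-P_\cS h=p(A)e$, and so $\rho_\tau(h)=\|p\|_\tau^2$ for $\tau\geqslant\sigma^*$. Thus \eqref{eq:iterates} asks for the element of least norm in a finite-dimensional affine subspace of $L^2(\mu_\xi)$. Such a minimiser $s_N\in\mathbb{P}_N^{(1)}$ exists and is unique up to equality almost everywhere, and
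\begin{equation}\label{eq:reduction}
 \|s_N\|_\xi\;=\;\min_{p\in\mathbb{P}_N^{(1)}}\|p\|_\xi\,,\qquad\rho_\sigma(f^{[N]})\;=\;\|s_N\|_\sigma^2\,.
\end{equation}

Next we check the growth condition. Denote by $\cG(A)$ the set of $v\in C^\infty(A)$ that satisfy \eqref{eq:growth} in place of $e$.

\begin{lemma}\label{lem:growth}~
\begin{itemize}
 \item[(i)] A vector $v\in C^\infty(A)$ belongs to $\cG(A)$ if and only if $Av$ does.
 \item[(ii)] In each of the cases \emph{(a)}, \emph{(b)}, \emph{(c)} of Theorem \ref{thm:main} one has $e\in\cG(A)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $a_n(v,t):=t^n\|A^nv\|/(2n)!$. Since $1\leqslant(2n+1)(2n+2)\leqslant4^{n+1}$,
\[
 a_{n+1}(v,t)\;\leqslant\;t\,a_n(Av,t)\;\leqslant\;a_{n+1}(v,4t)\,,
\]
and the claim follows.

(ii) In case (a), $\|A^ne\|\leqslant\|A^nf^{[0]}\|+\|A^{n-1}g\|\leqslant C^nn!$ for some $C$ and all $n\geqslant1$. Hence $a_n(e,t)\leqslant(Ct)^n/n!\to0$.

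If $v\in C^\infty(A)\setminus\cG(A)$, there are $c,t>0$ such that, for all large $n$,
\[
 \|A^nv\|\;\geqslant\;c\,t^{-n}(2n)!\;\geqslant\;c\,t^{-n}(n/2)^{2n}\,.
\]
Then no $A^nv$ vanishes, and $\|A^nv\|^{-1/n}=O(n^{-2})$ is summable. So every quasi-analytic vector lies in $\cG(A)$. This settles case (b), and by (i) also case (c), where $Ae=-g$.
\end{proof}

The next two lemmas are the two steps described in the Introduction.

\begin{lemma}\label{lem:taylor}
If $e\in\cG(A)$, then $\|s_N\|_\xi\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
For $t,\lambda>0$ and $n\geqslant1$ put
\[
 \phi_t(\lambda)\;:=\;\frac{\sin\sqrt{t\lambda}}{\sqrt{t\lambda}}\,,\qquad
 p_{n,t}(\lambda)\;:=\;\sum_{k=0}^{n-1}\frac{(-t\lambda)^k}{(2k+1)!}\,.
\]
All derivatives of the sine are bounded by $1$, so Taylor's formula gives $|\phi_t(\lambda)-p_{n,t}(\lambda)|\leqslant(t\lambda)^n/(2n+1)!$ on the whole half-line. For $N\geqslant n$ we have $p_{n,t}\in\mathbb{P}_N^{(1)}$, whence
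\begin{equation}\label{eq:comparison}
 \|s_N\|_\xi\;\leqslant\;\|p_{n,t}\|_\xi\;\leqslant\;\|\phi_t\|_\xi+\frac{t^n\|\lambda^n\|_\xi}{(2n+1)!}\,.
\end{equation}
Fix an integer $m\geqslant\xi/2$. From $\lambda^{n+\xi/2}\leqslant1+\lambda^{n+m}$ we get
\begin{equation}\label{eq:moments}
 \|\lambda^n\|_\xi\;\leqslant\;\|e\|+\|A^{n+m}e\|\,.
\end{equation}
By Lemma \ref{lem:growth}(i), $A^me\in\cG(A)$. So for each fixed $t$ the last term of \eqref{eq:comparison} can be made arbitrarily small by the choice of $n$, and
\[
 \limsup_{N\to\infty}\|s_N\|_\xi\;\leqslant\;\|\phi_t\|_\xi\qquad\forall t>0\,.
\]
Since $|\phi_t(\lambda)|\leqslant\min\{1,(t\lambda)^{-1/2}\}$, the right-hand side tends to $0$ as $t\to\infty$, by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:key}
For every $N\geqslant1$,
\begin{equation}\label{eq:key}
 \int|s_N|^2\,\ud\mu_\sigma\;\leqslant\;\int\min\{1,|s_N|\}\,\ud\mu_\sigma\,.
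\end{equation}
\end{lemma}

\begin{proof}
Write $s_N(\lambda)=\prod_{k=1}^N(1-c_k\lambda)$ with $c_k\in\mathbb{C}$, zero values being allowed. For $\lambda>0$ one has $\big|1-|c_k|\lambda\big|\leqslant|1-c_k\lambda|$. Replacing each $c_k$ by $|c_k|$ therefore gives again a minimiser, which equals $s_N$ almost everywhere. So we may assume that
\[
 s_N(\lambda)=(1-c\lambda)\,q(\lambda)\,,\qquad q(\lambda)=\prod_{k=2}^N(1-c_k\lambda)\,,\qquad c:=c_1\geqslant\dots\geqslant c_N\geqslant0\,.
\]

The quadratic function $\R\ni x\mapsto\int(1-x\lambda)^2q^2\,\ud\mu_\xi$ is minimal at $x=c$, so $\int\lambda(1-c\lambda)\,q^2\,\ud\mu_\xi=0$. With $r:=\xi-\sigma+1\geqslant1$, this gives
\begin{equation}\label{eq:stationary}
 \int(c\lambda)^r(1-c\lambda)\,q^2\,\ud\mu_\sigma\;=\;0\,.
\end{equation}
For every $y\geqslant0$,
\[
 (1-y)^2\;\leqslant\;(1-y)-y^r(1-y)\,,
\]
because the difference of the two sides is $(1-y)(y-y^r)\geqslant0$. Take $y=c\lambda$, multiply by $q^2$, and integrate. By \eqref{eq:stationary},
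\[
 \int s_N^2\,\ud\mu_\sigma\;\leqslant\;\int(1-c\lambda)\,q^2\,\ud\mu_\sigma\,.
\]
Where $c\lambda\geqslant1$, the last integrand is non-positive. Where $c\lambda<1$, all the factors $1-c_k\lambda$ lie in $(0,1]$, so the integrand is $s_Nq\leqslant s_N=\min\{1,|s_N|\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and further observations}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:growth}(ii) we may assume \eqref{eq:growth}. Let $\varepsilon>0$. On the right-hand side of \eqref{eq:key}, bound the integrand by $1$ for $\lambda<\varepsilon$ and by $(\lambda/\varepsilon)^{\xi-\sigma}|s_N|$ for $\lambda\geqslant\varepsilon$. With \eqref{eq:reduction} and the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{eq:transfer}
 \rho_\sigma(f^{[N]})\;\leqslant\;\mu_\sigma\big((0,\varepsilon)\big)+\varepsilon^{\sigma-\xi}\,\|1\|_\xi\,\|s_N\|_\xi\,.
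\end{equation}
The last term vanishes as $N\to\infty$, by Lemma \ref{lem:taylor}. The first one vanishes as $\varepsilon\downarrow0$, because $\mu_\sigma$ is finite.
\end{proof}

\begin{remark}\label{rem:transfer}
No growth condition was used for \eqref{eq:transfer}. Thus, under \eqref{eq:smooth} and \eqref{eq:source} alone, convergence at level $\xi$ implies convergence at level $\sigma\leqslant\xi$.
\end{remark}

\begin{remark}[\textbf{Comparison with the proof in \cite{CM}}]
The two proofs share the reduction \eqref{eq:reduction} and the relation \eqref{eq:stationary}, which is \cite[Proposition 3.6(iv)]{CM} in other notation. In \cite{CM} that relation serves to bound the error in terms of the spectral mass below the smallest zero of $s_N$. One must then find the limit of that zero, and this is what calls for interlacing, the representation theorem on the true interval of orthogonality, the invariance of quasi-analytic vectors under fractional powers of $A$, and Carleman's criterion \cite[Proposition 3.6 and Lemma 3.8]{CM}. Inequality \eqref{eq:key} retains the factor $|s_N|$, which is small by minimality, so we never need to know where the zeroes go. The maximisation in \cite[Lemma 3.11]{CM} is not needed either. Finite termination, a spectral gap at zero, and an atom at the bottom of the support require no separate treatment.
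\end{remark}

\begin{remark}\label{rem:rate}
If $\xi\geqslant1$ and $g$, $f^{[0]}$ are analytic, the proof also gives the rate
\[
 \rho_\xi(f^{[N]})\;=\;O(N^{-1})\,.
\]
Indeed, $\|\phi_t\|_\xi\leqslant t^{-1/2}\|1\|_{\xi-1}$, and \eqref{eq:moments} gives $\|\lambda^n\|_\xi\leqslant K^nn!$ for some $K>0$ and all $n\geqslant1$. Take $n=N$ and $t=N/(2K)$ in \eqref{eq:comparison}. As $(2N+1)!\geqslant N^NN!$, we obtain $\|s_N\|_\xi\leqslant(2K/N)^{1/2}\|1\|_{\xi-1}+2^{-N}$.
\end{remark}

\section{Test problems}\label{sec:tests}

The numerical tests of \cite[Section 5]{CM} have $\cH=L^2(\R)$, $\xi=1$, $f^{[0]}=0$, and $A=-\frac{\ud^2}{\ud x^2}+1$ or $A=-\frac{\ud^2}{\ud x^2}$ with domain $H^2(\R)$. In two of them the solution is a Gaussian. The data are then analytic, so Theorem \ref{thm:main} and Remark \ref{rem:rate} apply. In the other two the solution is $f(x)=(1+x^2)^{-1}$, which is not quasi-analytic, and for $A=-\frac{\ud^2}{\ud x^2}$ the computations left it unclear whether the error vanishes. A variant of Lemma \ref{lem:taylor} decides this.

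\begin{proposition}\label{prop:semianalytic}
Theorem \ref{thm:main} remains true if \eqref{eq:growth} is replaced by the assumption that $e$ is semi-analytic, that is, $\|A^ne\|\leqslant C^n(2n)!$ for some $C$ and all $n\geqslant1$.
\end{proposition}

\begin{proof}
In $L^2(\mu_\xi)$, $s_N$ is the orthogonal projection of $1$ onto $\{\lambda,\dots,\lambda^N\}^\perp$. Hence $s_N$ converges to the projection $w$ of $1$ onto $\{\lambda^k\,|\,k\geqslant1\}^\perp$, which is a real function. By Remark \ref{rem:transfer} it suffices to show that $w=0$. The function
\[
 F(x)\;:=\;\int\cos(x\sqrt\lambda)\,w(\lambda)\,\ud\mu_\xi(\lambda)\,,\qquad x\in\R\,,
\]
is smooth, and $F(0)=\|w\|_\xi^2$. Its derivatives of positive order vanish at $0$: the odd ones by parity, the even ones by orthogonality. By \eqref{eq:moments} and $(2n+2m)!\leqslant4^{n+m}(2n)!\,(2m)!$, there is $K>0$ with
\[
 |F^{(2n)}(x)|\;\leqslant\;\|w\|_\xi\,\|\lambda^n\|_\xi\;\leqslant\;K^{2n}(2n)!\qquad\forall x\in\R\,,\ \forall n\geqslant1\,.
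\]
If all derivatives of positive order vanish at $x_0$, Taylor's formula gives $|F(x)-F(x_0)|\leqslant(K|x-x_0|)^{2n}$ for every $n$, so $F$ is constant for $|x-x_0|<1/K$. Moving from $0$ in steps of length $1/(2K)$, we find that $F$ is constant. Its mean over $[0,\sqrt t\,]$ is therefore
\[
 \|w\|_\xi^2\;=\;\int\phi_t\,w\,\ud\mu_\xi\;\leqslant\;\|\phi_t\|_\xi\,\|w\|_\xi\,,
\]
and letting $t\to\infty$ gives $w=0$.
\end{proof}

For $f(x)=(1+x^2)^{-1}$ the Fourier transform is $\widehat f(p)=\sqrt{\pi/2}\,\exp(-|p|)$, so
\[
 \int_\R p^{4n}|\widehat f(p)|^2\,\ud p\;=\;\frac{\pi\,(4n)!}{2^{4n+1}}\;\leqslant\;\frac\pi2\,\big((2n)!\big)^2\,.
\]
Together with $(1+p^2)^n\leqslant2^n(1+p^{2n})$, this shows that $e=-f$ is semi-analytic for both operators. Consequently $\rho_0(f^{[N]})\to0$ and $\rho_1(f^{[N]})\to0$ in all four tests.

\end{document}
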